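\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bup}{\boldsymbol{\upsilon}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Qo}{\mathsf{Q}}
\newcommand{\Do}{\mathsf{D}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Fully Accelerating Federated Learning via Local Momentum:\\ When and What to Average}
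\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Momentum federated learning (MFL) runs a momentum method at each edge node and averages both the models and the momenta every $\tau$ steps. Its purpose is to obtain centralized acceleration at the communication cost of plain federated learning (FL). Existing bounds either grow exponentially in $\tau$ or give up part of the acceleration. In this paper, we determine what this design achieves on smooth, $\mu$-strongly convex losses with condition number $\kappa$ and gradient divergence $\delta$. With Nesterov's local steps, the error falls at the full accelerated rate to a floor whose exact order is $(\delta^2/\mu)\min\{\tau^2/\sqrt\kappa,1\}$. The lower bound comes from a limit cycle of two nodes whose losses differ by a linear term. It also shows that no step size and momentum factor give both the full rate and the floor of FL. Two small changes do give both: averaging at random times, or averaging one extrapolated point and leaving the models alone. Either replaces $\tau^2$ by $\tau$. The resulting methods match the accuracy and communication of FL with order $\sqrt\kappa$ local steps in place of $\kappa$.
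\end{abstract}

\section{Introduction}
Training data are increasingly produced on phones, sensors and vehicles, where computation and bandwidth are both scarce. \textit{Federated Learning} (FL) leaves the data on these edge nodes \cite{mcmahan,wang}. Each node takes $\tau$ gradient descent steps on its own loss, and a server then averages the models. Long intervals save communication, but the nodes hold different data, so the error stops at a floor that grows with $\tau$. FL also inherits the slowness of gradient descent. With condition number $\kappa$, it needs order $\kappa$ local steps to reduce the error by a constant factor, where Nesterov's method needs order $\sqrt\kappa$ \cite{nesterov}.

Liu, Chen, Chen and Zhang \cite{liu} proposed \textit{Momentum Federated Learning} (MFL) to reduce this cost. The nodes run Polyak's momentum method, and the server averages the momenta along with the models. Their analysis bounds the distance between the federated and centralized trajectories by a quantity that is exponential in $\tau$. It then compares upper bounds for MFL and FL as the step size tends to zero. The question behind the design remains: \textit{can local momentum bring $\kappa$ down to $\sqrt\kappa$, without more communication and without a higher floor?}

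Later work has exposed two obstacles. First, Polyak's method is not accelerated on general strongly convex losses, even on one machine \cite{goujaud}. This suggests Nesterov's look-ahead, which was added to MFL in \cite{yang}, again with a bound exponential in $\tau$. Second, nearby trajectories of Nesterov's method really can separate exponentially fast \cite{yuan,attia}. For this reason FedAc \cite{yuan}, which treats homogeneous stochastic problems, trades acceleration for stability and needs order $\sqrt{\kappa\tau}$ steps for $\tau\le\kappa$. The analysis of averaged momenta in \cite{yu} gives a linear speed-up in the number of nodes, but no acceleration in $\kappa$. Other methods keep the momentum at the server \cite{mime,cheng,khaled}, or accelerate an outer loop around local subproblems \cite{hanzely}.

We answer the question without comparing trajectories, so their instability does not enter the upper bounds. The answer depends on when the server averages and on what it averages. Our contributions, collected in Table~\ref{tab}, are the following.
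\begin{itemize}
\item \textit{Full acceleration}: If aggregation occurs at random times, MFL with Nesterov's centralized parameters keeps the full rate, and its floor is of no higher order than that of FL at equal communication. The same holds with a fixed period if the nodes average one extrapolated point and never overwrite their models. Combining the two changes removes the need for a uniform bound on heterogeneity.
\item \textit{Exact floor of periodic MFL}: With Nesterov's parameters, the dependence on $\tau$ is quadratic, not exponential. We prove matching upper and lower bounds. Random times therefore beat periodic times by a factor that can reach order $\kappa^{1/4}$, for the same updates and the same average communication.
\item \textit{A lower bound for every tuning}: Let $K_0\ll\sqrt\kappa$ be the number of rounds spent on a constant-factor reduction of the error. Periodic MFL can match the floor of FL only by spending $\Omega(\sqrt{\kappa K_0})$ local steps on that reduction. This covers both Polyak's and Nesterov's updates.
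\end{itemize}

Sections II and III give the system model and the existing solutions. Section IV presents the new aggregation rules, and Section V their convergence. Section VI compares them with FL and periodic MFL. Section VII discusses the scope of the results, and Section VIII concludes.

\begin{table}[!t]
\caption{Summary for $C\le K_0\le\sqrt\kappa/C$. The momentum schemes use Nesterov's tuning with $\eta=1/(2\beta)$.}
\label{tab}
\centering
\renewcommand\arraystretch{1.3}
\begin{tabular}{llccc}
\toprule
\textbf{Averaged} & \textbf{Times} & \textbf{Steps $T_0$} & \textbf{Floor, in units of $\delta^2/\mu$} & \textbf{Result}\\
\midrule
model (FL) & periodic & $\ge\kappa$ & $\Omega(1/K_0)$ & Proposition~\ref{p:fl}\\
model and momentum & periodic & $\sqrt{2\kappa}$ & $\Theta(\min\{\sqrt\kappa/K_0^2,1\})$ & Corollary~\ref{c:tight}\\
model and momentum & random & $\sqrt{2\kappa}$ & $O(1/K_0)$ & Proposition~\ref{p:rand}\\
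target & random or periodic & $\sqrt{2\kappa}$ & $O(1/K_0)$ & Propositions~\ref{p:rand}, \ref{p:target}\\
target, with correction & random & $\sqrt{2\kappa}$ & $O(1/K_0^2)$ & Proposition~\ref{p:corr}\\
\bottomrule
\end{tabular}
\end{table}

\section{System Model}
A server is connected to $N$ edge nodes. Node $i$ holds a fraction $\pi_i$ of the data, with $\sum_i\pi_i=1$, and can compute gradients of its local loss $F_i$. The losses are defined on a real Hilbert space.

\begin{definition}[Global loss function]
The global loss is $F\triangleq\sum_i\pi_iF_i$. Its minimizer is $\w^*$, and $F^*\triangleq F(\w^*)$.
\end{definition}

\begin{assumption}\label{a:1}
Every $F_i$ is $\beta$-smooth and $\mu$-strongly convex, and $\kappa\triangleq\beta/\mu\ge2$.
\end{assumption}

This assumption holds throughout. A vector without a node index denotes a weighted average, so that $\w(t)=\sum_i\pi_i\w_i(t)$. The output after $T$ steps is $\w(T)$, which costs at most one more upload. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

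\section{Existing Solutions}
FL and MFL belong to one family. Node $i$ keeps a model $\w_i$ and a momentum $\dd_i$. All nodes start from the same pair $(\w(0),\dd(0))$.

\subsubsection{Local Update}
Given a step size $\eta>0$, a momentum factor $\gamma\in[0,1)$ and a look-ahead factor $\nu\in[0,1]$, node $i$ computes
\begin{equation}\label{local}
\dd_i(t)=\gamma\dd_i(t-1)+\nabla F_i\big(\w_i(t-1)-\nu\eta\dd_i(t-1)\big),\qquad
\w_i(t)=\w_i(t-1)-\eta\dd_i(t).
\end{equation}

\subsubsection{Global Aggregation}
At the times $t=\tau,2\tau,\dots$, the nodes perform \textit{full aggregation}:
\begin{equation}\label{full}
\w_i(t)\gets\w(t),\qquad\dd_i(t)\gets\dd(t).
\end{equation}

FL is the case $\gamma=\nu=0$. The method of \cite{liu} has $\nu=0$, and Nesterov's variant has $\nu=\gamma$. We call every member of the family \textit{periodic MFL}.

\section{Design of the Aggregation}
\subsection{Motivation}
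Think of each node as a particle moving in its own loss, with friction $1-\gamma$. Acceleration requires this friction to be of order $\kappa^{-1/2}$. Averaging the velocities removes energy. Averaging the positions can add energy, in proportion to the distance between the particles.

Particles separate only by having different velocities, so one might expect the first effect to pay for the second. With a fixed period it need not. The velocities can differ early in an interval and agree again at its end. Each aggregation then adds energy and removes none, and the weak friction lets this energy accumulate. There are two remedies: average the velocities at unpredictable times, or do not average the positions.

\subsection{Random Times and Target Aggregation}
We use \textit{Nesterov's tuning}
\begin{equation}\label{tuning}
0<\eta\le\frac1{2\beta},\qquad q\triangleq\sqrt{\eta\mu},\qquad\gamma=\nu=\frac{1-q}{1+q}.
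\end{equation}
It depends neither on $\tau$ nor on the heterogeneity. The \textit{target} of node $i$ is the extrapolated point
\[
\z_i\triangleq\w_i-\frac{\eta(1-q)}{q}\,\dd_i .
\]
Full aggregation is the same as averaging both the models and the targets. \textit{Target aggregation} averages only the targets:
\begin{equation}\label{target}
\w_i\ \text{is unchanged},\qquad\dd_i\gets\frac{q}{\eta(1-q)}(\w_i-\z).
\end{equation}
Each node uploads one vector, as in FL, whereas \eqref{full} needs two. By \textit{random times} we mean that aggregation follows each step with probability $1/\tau$, independently of the past. A shared seed provides these coins without communication. Algorithm~\ref{alg} lists the options.

\begin{algorithm}[!t]
\caption{MFL with a choice of aggregation rule}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $T$, $\tau$, parameters satisfying \eqref{tuning}, and a common initial pair $(\w(0),\dd(0))$
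\ENSURE The averaged model $\w(T)$
\FOR{$t=1,\dots,T$}
\STATE Every node applies \eqref{local}.
\IF{$t$ is an aggregation time (periodic or random)}
\STATE Apply full aggregation \eqref{full} or target aggregation \eqref{target}.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Both ingredients have precedents. Communication by coin flips is used in ProxSkip \cite{proxskip}, which has no momentum. Random durations are a known remedy for resonance in Hamiltonian Monte Carlo \cite{rhmc}. Applying a constraint only to the sequence $\z$ goes back to Auslender and Teboulle \cite{at}.

\section{Convergence Analysis}
\subsection{Preliminaries}
\begin{definition}[Gradient divergence]
Let $\delta_i\triangleq\sup_{\w}\|\nabla F_i(\w)-\nabla F(\w)\|$. We put
\[
\delta^2\triangleq\sum_i\pi_i\delta_i^2,\qquad\delta_*^2\triangleq\sum_i\pi_i\|\nabla F_i(\w^*)\|^2\le\delta^2 .
\]
\end{definition}
The works \cite{wang,liu} use the mean of the $\delta_i$ in place of the root mean square. The two agree in our lower bounds on the floor. The condition $\delta<\infty$ is restrictive \cite{patel}, whereas $\delta_*$ is always finite.

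\begin{definition}[Floor and relaxation time]
The \textup{floor} of a scheme is the supremum of $\limsup_t\E[F(\w(t))-F^*]$ over all losses with parameters $\beta,\mu$ and divergence at most $\delta$, and over all common initial pairs. For a fixed schedule, $t$ runs over the aggregation times.

Let $1-1/T_0<1$ be the spectral radius of \eqref{local} on the loss $\mu w^2/2$. We call $T_0$ the \textup{relaxation time} and put $K_0\triangleq T_0/\tau$.
\end{definition}
Thus reducing the error by a constant factor takes order $T_0$ steps and $K_0$ rounds, already on this quadratic. FL with $\eta\le1/\beta$ has $T_0=1/(\eta\mu)\ge\kappa$. The tuning \eqref{tuning} has $T_0=1/q$, so that $q\tau=1/K_0$.

For the rest of this section we assume \eqref{tuning}. Let a prime denote the value after a local step and before any aggregation. If $\y_i=\w_i-\gamma\eta\dd_i$ is the query point and $\g_i$ is the gradient used, direct substitution in \eqref{local} gives
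\begin{equation}\label{three}
\y_i=\frac{\w_i+q\z_i}{1+q},\qquad
\z_i'=(1-q)\z_i+q\y_i-\frac q\mu\g_i,\qquad
\w_i'=\y_i-\eta\g_i=(1-q)\w_i+q\z_i' .
\end{equation}
For a loss $f$, define $\Phi_f(\w_i,\z_i)\triangleq f(\w_i)-f(\w^*)+\frac\mu2\|\z_i-\w^*\|^2$. The point $\w^*$ need not minimize $f$. The next lemma is the standard potential inequality for Nesterov's method, with an error term as in \cite{schmidt}.

\begin{lemma}\label{l:step}
Let $f$ be $\beta$-smooth and $\mu$-strongly convex, and let $\g_i=\nabla f(\y_i)+\e_i$ in \eqref{three}. Then
\[
\Phi_f(\w_i',\z_i')\le(1-q)\Phi_f(\w_i,\z_i)-\frac\eta4\|\g_i\|^2-q\ip{\e_i}{\z_i'-\w^*}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{A}.
\end{proof}

\subsection{Gap between the Local and Global Potentials}
For tuples indexed by the nodes, inner products and norms are weighted by the $\pi_i$. Let $\bxi=(\w_i-\w)_i$ and $\bze=(\z_i-\z)_i$, and define
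\[
X\triangleq\|\bxi\|,\qquad Z\triangleq\|\bze\|,\qquad
\Psi\triangleq\sum_i\pi_i\Phi_{F_i}(\w_i,\z_i),\qquad V\triangleq\Phi_F(\w,\z)\ge F(\w)-F^* .
\]
The potential $\Psi$ measures each node on its own loss and may be negative. By Lemma~\ref{l:step}, every local step gives $\Psi'\le(1-q)\Psi$, however far apart the nodes are. When the nodes agree, $\Psi=V$.

\begin{lemma}\label{l:gap}
In every state, $V\le\Psi+\delta X-\frac\mu2Z^2$.
\end{lemma}
\begin{proof}
The function $F-F_i$ is $\delta_i$-Lipschitz, and $\sum_i\pi_i(F-F_i)(\w)=0$. Hence, by Jensen's inequality,
\[
F(\w)\le\sum_i\pi_iF(\w_i)\le\sum_i\pi_iF_i(\w_i)+\sum_i\pi_i\delta_i\|\w_i-\w\|\le\sum_i\pi_iF_i(\w_i)+\delta X .
\]
Now use $\|\z-\w^*\|^2=\sum_i\pi_i\|\z_i-\w^*\|^2-Z^2$.
\end{proof}

\subsection{Global Convergence}
\begin{proposition}[Random times]\label{p:rand}
With random times, and with either full or target aggregation,
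\begin{equation}\label{rand}
\E[F(\w(T))-F^*]\le(1-q)^TV(0)+\frac{q\tau\delta^2}{2\mu}.
\end{equation}
With target aggregation, even if $\delta=\infty$,
\begin{equation}\label{randstar}
\frac\mu2\,\E\|\w(T)-\w^*\|^2\le(1-q)^TV(0)+\frac{q\tau\delta_*^2}{2\mu}.
\end{equation}
\end{proposition}
\begin{proof}
Let $L=\Psi+\delta X$. The last identity in \eqref{three} gives $X'\le(1-q)X+qZ'$. Hence $L'\le(1-q)L+q\delta Z'$.

Target aggregation lowers $L'$ by exactly $\frac\mu2Z'^2$. Full aggregation replaces $L'$ by $V'$, so it lowers $L'$ by at least as much, by Lemma~\ref{l:gap}. Averaging over the coin, the next value of $L$ is at most
\[
(1-q)L+q\delta Z'-\frac{\mu}{2\tau}Z'^2\le(1-q)L+\frac{q^2\tau\delta^2}{2\mu}.
\]
Since $L(0)=V(0)$ and $V\le L$, this proves \eqref{rand}.

Under target aggregation, $L_*=\Psi+\delta_*X$ satisfies the same recursion with $\delta_*$ in place of $\delta$. Strong convexity at $\w^*$ and $\sum_i\pi_i\nabla F_i(\w^*)=0$ give $\sum_i\pi_iF_i(\w_i)-F^*\ge\frac\mu2\|\w-\w^*\|^2-\delta_*X$. So $L_*\ge\frac\mu2\|\w-\w^*\|^2$, which proves \eqref{randstar}.
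\end{proof}

The coin is needed in this proof because every step increases $X$ through $Z'$, while a periodic schedule acts on $Z'$ only at the end of an interval. For target aggregation, a different argument removes the randomness.

\begin{proposition}[Target aggregation on a fixed schedule]\label{p:target}
Suppose that $q\tau\le\frac12$ and that target aggregation occurs at least once every $\tau$ steps. Then
\[
F(\w(T))-F^*\le62\Big[(1-q)^TV(0)+\frac{q\tau\delta^2}{\mu}\Big].
\]
\end{proposition}
\begin{proof}
We track $\ip\bxi\bze$. It governs the growth of $X^2$, aggregation resets it to zero, and convexity lets it grow only slowly. The details are in Appendix~\ref{B}.
\end{proof}

The floor can be lowered further with a correction of the kind used in \cite{scaffold,proxskip}. Node $i$ keeps a private vector $\cc_i$, initially zero. Before each step it sets $\cc_i\gets(1-q)\cc_i$, and it uses $\nabla F_i-\cc_i$ in \eqref{local}. Just before each aggregation it sets $\cc_i\gets\cc_i-\frac{\mu}{2q\tau}(\z_i-\z)$. Nothing extra is transmitted.

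\begin{proposition}[Corrected scheme]\label{p:corr}
With this correction and target aggregation at random times,
\[
\E[F(\w(T))-F^*]\le(1-q)^TV(0)+\frac{13q^2\tau^2\delta^2}{\mu}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{C}.
\end{proof}

\section{Comparison with FL and Periodic MFL}
We now compare these upper bounds with lower bounds for the existing solutions.

\subsection{FL}
\begin{proposition}[Floor of FL]\label{p:fl}
If $\eta\le1/\beta$ and $1\le K_0\le\kappa/16$, the floor of FL is at least $\delta^2/(32\mu K_0)$.
\end{proposition}
\begin{proof}
The hypothesis says that $\eta\mu\tau\le1$ and $\eta\beta\tau\ge16$. On the real line, let $F'(w)=\mu w+\max\{(\beta-\mu)w,-\delta/2\}$. Take two nodes of equal weight with losses $F(w)\pm\delta w$, and start an interval at any $w\le0$.

The first node has derivative at least $\mu w+\delta/2$. It therefore ends at or below $-(1-(1-\eta\mu)^\tau)\delta/(2\mu)\le-\eta\delta\tau/4$. The update of the second node is a nondecreasing map that fixes $\delta/\beta$, so this node ends at or below $\delta/\beta\le\eta\delta\tau/16$. From $w(0)=0$, every aggregated model thus satisfies $w\le-3\eta\delta\tau/32$. There,
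\[
F(w)-F^*\ge\frac{\delta|w|}2-\frac{\delta^2}{8(\beta-\mu)}\ge\frac{3\eta\delta^2\tau}{64}-\frac{\delta^2}{4\beta}\ge\frac{\eta\delta^2\tau}{32}=\frac{\delta^2}{32\mu K_0}.\qedhere
\]
\end{proof}

With $\eta=1/(2\beta)$, Propositions~\ref{p:rand} and~\ref{p:target} give a floor $O(\delta^2/(\mu K_0))$ with $T_0=\sqrt{2\kappa}$. So, at equal communication, they match the accuracy of FL up to a constant and save a factor of order $\sqrt\kappa$ in local computation.

\subsection{Periodic MFL}
\begin{proposition}[Upper bound]\label{p:upper}
Under \eqref{tuning}, with $q\tau\le\frac12$ and $T$ a multiple of $\tau$, periodic MFL satisfies
\[
F(\w(T))-F^*\le\min\Big\{(1-q)^TV(0)+\frac{4q\tau^2\delta^2}{\mu},\ \ \Big(1-\frac q2\Big)^TV(0)+\frac{2\delta^2}\mu\Big\}.
\]
The second bound holds for every schedule, including no aggregation at all.
\end{proposition}
\begin{proof}
See Appendix~\ref{D}.
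\end{proof}

The first floor exceeds that of Proposition~\ref{p:rand} by a factor of order $\tau$. The next result shows that this loss is real.

\begin{proposition}[Lower bound]\label{p:lower}
Let $\eta\beta\le4$, $\eta\mu\le1-\gamma$ and $\nu\in[0,1]$, and suppose that
\begin{equation}\label{Lambda}
\Lambda\triangleq\min\Big\{\tau\sqrt{\eta\beta},\ \frac1{\tau(1-\gamma)},\ \frac1{\tau^2\eta\mu}\Big\}\ge C .
\end{equation}
Fix any schedule of full aggregations whose intervals have lengths in $[\tau,2\tau]$. Then there are two nodes of equal weight, whose losses satisfy Assumption~\ref{a:1} and differ by a linear function with $\delta_1=\delta_2=\delta$, and a common initial pair, such that
\[
F(\w(t))-F^*\ge c\,\Lambda\,\frac{\eta\tau\delta^2}{1-\gamma}\qquad\text{for all }t\ge0 .
\]
For the schedule of period $\tau$, the losses are defined on $\mathbb R^4$ and the iterates form a cycle.
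\end{proposition}
\begin{proof}
We prescribe the trajectories and then show that a convex loss produces them. Both nodes travel around a common circle, as in the cycles of \cite{goujaud}. In a second plane they spiral apart, reach order $\Lambda$ times the distance that the force $\delta$ alone would cause, and stop before the aggregation. The energy added by the aggregation pays for the friction on the circle. The construction is in Appendix~\ref{E}.
\end{proof}

\begin{corollary}[Exact floor]\label{c:tight}
Under \eqref{tuning} with $\eta=1/(2\beta)$, and for $C\le\tau\le\sqrt\kappa/C$, the floor of periodic MFL is
\[
\Theta\Big(\frac{\delta^2}{\mu}\min\Big\{\frac{\tau^2}{\sqrt\kappa},1\Big\}\Big).
\]
\end{corollary}
\begin{proof}
Here $q\le1-\gamma\le2q$, so $\Lambda\ge\frac12\min\{\tau,1/(q\tau)\}$ and $\eta/(1-\gamma)\ge q/(2\mu)$. Combine Propositions~\ref{p:upper} and~\ref{p:lower}.
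\end{proof}

At $\tau=\kappa^{1/4}$, the floor of periodic MFL already has the order $\delta^2/\mu$ that is guaranteed without any aggregation. With random times it is smaller by a factor of order at least $\kappa^{1/4}$. Retuning does not close this gap.

\begin{corollary}[Every tuning]\label{c:all}
Consider periodic MFL with any $\eta\le4/\beta$, $\gamma\in[0,1)$ and $\nu\in[0,1]$ such that $1\le K_0\le c\sqrt\kappa$. Then either $T_0\ge c\sqrt{\kappa K_0}$, or the floor is at least
\[
\frac{c\,\delta^2}{\mu}\min\Big\{\frac{\sqrt\kappa}{K_0^2},\frac{\kappa}{T_0^2}\Big\}.
\]
In particular, if $K_0=o(\sqrt\kappa)$, a floor $O(\delta^2/(\mu K_0))$ requires $T_0=\Omega(\sqrt{\kappa K_0})$.
\end{corollary}
\begin{proof}
Put $h=1-\gamma$ and $m=\eta\mu\le4/\kappa$. The eigenvalues $\lambda_1,\lambda_2$ of \eqref{local} on $\mu w^2/2$ satisfy
\[
(1-\lambda_1)(1-\lambda_2)=m,\qquad(1-\lambda_1)+(1-\lambda_2)=h+(1+\nu)m,\qquad\lambda_1\lambda_2=\gamma-\nu m .
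\]
Since $|\lambda_j|\le1-1/T_0$, these give $m\ge T_0^{-2}$, $h\le2mT_0$ and $h+m\ge1/T_0$.

Suppose that $T_0<c\sqrt{\kappa K_0}$, that is, $T_0\tau<c^2\kappa$. For small $c$ we get $1/T_0\ge2m$, so $h\ge m$. Using $\tau\le T_0$, we also get $\Lambda\ge\min\{\sqrt\kappa/K_0,\ \kappa/(8T_0\tau)\}\ge C$. Finally, $\eta\tau/h\ge1/(2\mu K_0)$. Proposition~\ref{p:lower} gives the claim.
\end{proof}

The condition $\eta\le4/\beta$ is necessary for convergence on $\beta w^2/2$, so no useful tuning is excluded. Without a uniform bound on the gradient divergence, periodic MFL has no counterpart of \eqref{randstar} at all.

\begin{proposition}[Divergence]\label{p:div}
If $\eta\beta\le4$ and \eqref{Lambda} holds, there are two scalar quadratic losses with $\delta_*=0$ on which periodic MFL diverges exponentially.
\end{proposition}
\begin{proof}
Take equal weights and the losses $\mu w^2/2$ and $\theta^2w^2/(2\eta\tau^2)$, with $\theta=3\pi/2$. For large $\Lambda$ they satisfy Assumption~\ref{a:1}. In the variables $(w,-\tau\eta d)$, as $\Lambda\to\infty$, a step has the matrix $I+\tau^{-1}\big[\big(\begin{smallmatrix}0&1\\-k&0\end{smallmatrix}\big)+o(1)\big]$, where $k=0$ at the first node and $k=\theta^2$ at the second. The matrix of a whole round therefore tends to
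\[
\frac12\begin{pmatrix}1&1\\0&1\end{pmatrix}+\frac12\begin{pmatrix}0&-1/\theta\\\theta&0\end{pmatrix},
\]
which has the eigenvalue $(1+\sqrt{\theta-1})/2>1.4$.
\end{proof}

\section{Discussion}
\subsubsection{Relation to nested methods}
Accelerated proximal methods minimize the penalized loss $\sum_i\pi_iF_i(\w_i)+\frac\lambda2X^2$ in $\tilde O(\sqrt{\lambda/\mu})$ rounds by solving local subproblems \cite{hanzely}. By the proof of Lemma~\ref{l:gap}, the penalty costs at most $\delta^2/(2\lambda)$ in the global loss. Nested methods can thus also reach the order in Proposition~\ref{p:corr}, and we do not claim that order as new. The proposition shows that one uninterrupted momentum loop suffices. Our other results concern methods that use nothing beyond local momentum and averaging.

\subsubsection{Stochastic gradients}
As in \cite{liu}, we have used exact local gradients. Proposition~\ref{p:rand} also allows conditionally centered gradient noise with second moment at most $\sigma^2$. The last term in Lemma~\ref{l:step} then has expectation at most $\eta\sigma^2$, which adds $q\sigma^2/\mu$ to both bounds. We do not prove a speed-up of this term in $N$.

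\subsubsection{Limitations}
The results are worst-case statements, and we report no experiments. The orbit in Proposition~\ref{p:lower} starts with a nonzero common momentum, as do the cycles in \cite{goujaud}. The upper bounds allow such a start. We do not prove lower bounds for adaptive or highly irregular schedules, nor that the floors in Propositions~\ref{p:rand}--\ref{p:corr} are attained.

\section{Conclusion}
Local momentum can reduce the computation of FL from order $\kappa$ to order $\sqrt\kappa$ at the same communication and accuracy. Periodic averaging of both models and momenta cannot do so for $1\ll K_0\ll\sqrt\kappa$, under any tuning, and we have found its exact floor under Nesterov's tuning. Drawing the aggregation times at random is enough to obtain the full gain. So is averaging only the targets, which also halves the traffic of MFL.

\appendices

\section{Proof of Lemma~\ref{l:step}}\label{A}
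We drop the node index. Smoothness and $\eta\beta\le\frac12$ give
\[
f(\w')\le f(\y)-\frac{3\eta}4\|\g\|^2+\eta\ip\e\g .
\]
Let $\mathbf s=(1-q)\z+q\y-\w^*$, so that $\z'-\w^*=\mathbf s-\frac q\mu\g$. By convexity of the squared norm and $q^2/\mu=\eta$,
\[
\frac\mu2\|\z'-\w^*\|^2\le\frac{\mu(1-q)}2\|\z-\w^*\|^2+\frac{\mu q}2\|\y-\w^*\|^2-q\ip\g{\mathbf s}+\frac\eta2\|\g\|^2 .
\]
From \eqref{three}, $q\mathbf s=q(\y-\w^*)+(1-q)(\y-\w)$. Strong convexity then gives
\[
-q\ip{\nabla f(\y)}{\mathbf s}\le qf(\w^*)+(1-q)f(\w)-f(\y)-\frac{\mu q}2\|\y-\w^*\|^2 .
\]
Combine the three inequalities. The terms that contain $\e$ sum to $\eta\ip\e\g-q\ip\e{\mathbf s}=-q\ip\e{\z'-\w^*}$. \qed

\section{Proof of Proposition~\ref{p:target}}\label{B}
Put $\Delta=\delta/\mu$, $\theta=q\tau$ and $M_t=(1-q)^tV(0)/\mu+\theta\Delta^2$. Let $\bze_t'$ and $\bze_t$ be the values of $\bze$ at time $t$ before and after a possible aggregation, with norms $Z_t'$ and $Z_t$. Aggregation does not change $\bxi_t$ or $X_t$. Define $U_t=\ip{\bxi_t}{\bze_t'}$.

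\textbf{We first bound the spread of the targets.} Target aggregation does not increase $\Psi$. So $\Psi\le(1-q)^tV(0)$ at time $t$, both before and after aggregation. Lemma~\ref{l:gap} and $V\ge0$ give $Z_t'^2\le2(1-q)^tV(0)/\mu+2\Delta X_t$. We insert $X_t\le X_{t-1}+qZ_t'$ and $2q\Delta Z_t'\le2q^2\Delta^2+Z_t'^2/2$. Since $q^2\le\theta$,
\begin{equation}\label{Zb}
Z_t'^2\le4(M_t+\Delta X_{t-1}).
\end{equation}

\textbf{Next we derive recursions for $X_t$ and $U_t$.} Squaring $(1-q)\bxi_t=\bxi_{t+1}-q\bze_{t+1}'$ gives
\begin{equation}\label{Xb}
X_{t+1}^2\le(1-q)^2X_t^2+2qU_{t+1}.
\end{equation}
Let $\bup=(\y_i-\y)_i=(\bxi_t+q\bze_t)/(1+q)$. By strong convexity,
\[
\sum_i\pi_i\ip{\y_i-\y}{\nabla F_i(\y_i)}\ge\mu\|\bup\|^2+\sum_i\pi_i\ip{\y_i-\y}{\nabla F_i(\y)-\nabla F(\y)}\ge\mu\|\bup\|^2-\delta\|\bup\| .
\]
Taking the inner product of the update of the targets in \eqref{three} with $\bup$, we obtain $\ip\bup{\bze_{t+1}'}\le(1-q)\ip\bup{\bze_t}+q\Delta\|\bup\|$. Multiply this by $1+q$ and use $U_{t+1}=(1-q)\ip{\bxi_t}{\bze'_{t+1}}+qZ_{t+1}'^2$. The result is
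\begin{equation}\label{Ub}
U_{t+1}\le(1-q)^2\ip{\bxi_t}{\bze_t}+q\big[Z_t^2+Z_tZ_{t+1}'+Z_{t+1}'^2+\Delta X_t+q\Delta Z_t\big].
\end{equation}
Here $\ip{\bxi_t}{\bze_t}$ is zero at time $0$ and at aggregation times, and equals $U_t$ otherwise.

\textbf{Finally we prove by induction that $X_t^2\le61^2\theta M_t$.} This holds at $t=0$. Suppose that it holds up to time $t$. Since $\theta\Delta^2\le M_s$, we then have $\Delta X_s\le61M_s$ for $s\le t$.

Let $t_0\le t$ be the latest aggregation time, or $0$ if there is none. Then $t+1-t_0\le\tau$, and $(1-q)^\tau\ge\frac12$ gives $M_{t_0}\le2M_{t+1}$. For $t_0\le s\le t$, inequality \eqref{Zb} and $Z_{t_0}=0$ show that $Z_s^2$ and $Z_{s+1}'^2$ are at most $4\cdot62M_{t_0}$. Also $q^2\Delta^2\le M_{t_0}$. The bracket in \eqref{Ub} at time $s$ is therefore at most $15\cdot62M_{t_0}$. Summing over $s$ gives $U_{t+1}\le30\cdot62\,\theta M_{t+1}$. By \eqref{Xb} and $(1-q)M_t\le M_{t+1}$,
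\[
X_{t+1}^2\le\big[(1-q)61^2+60\cdot62\,q\big]\theta M_{t+1}\le61^2\theta M_{t+1}.
\]
This completes the induction. Lemma~\ref{l:gap} now gives $V(T)\le\mu M_T+\mu\Delta X_T\le62\mu M_T$. \qed

\section{Proof of Proposition~\ref{p:corr}}\label{C}
Put $p=1/\tau$, $\rho=\mu/(2q\tau)$ and $a=2\eta\tau^2$, so that $pa\rho=q$ and $a\rho^2=\mu/2$. Define
\[
f_i=F_i-\ip{\nabla F_i(\w^*)}{\cdot},\qquad\e_i=\nabla F_i(\w^*)-\cc_i,\qquad\rr_i=\cc_i+\bxi_i/a .
\]
In this appendix, $\e$ and $\rr$ denote the tuples $(\e_i)_i$ and $(\rr_i)_i$. Node $i$ uses the gradient $\nabla f_i+\e_i$, and $\sum_i\pi_i\e_i=0$ at all times. Let
\[
S=\sum_i\pi_i\Phi_{f_i}(\w_i,\z_i),\qquad L=S+\frac a2\big(\|\e\|^2+\|\rr\|^2\big).
\]
Shrinking the corrections turns $\e$ into a tuple $\tilde\e$ with $\|\tilde\e\|^2\le(1-q)\|\e\|^2+q\delta^2$. Let $I\in\{0,1\}$ be the coin, and mark values at the end of the iteration by $+$. Lemma~\ref{l:step} and \eqref{three} give
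\[
S^+\le(1-q)S-q\ip{\tilde\e}{\bze'}-\frac{I\mu}2Z'^2,\qquad
\e^+=\tilde\e+I\rho\bze',\qquad\rr^+=(1-q)\rr+(p-I)\rho\bze' .
\]
Average over $I$. The terms in $\ip{\tilde\e}{\bze'}$ cancel, and the coefficient of $Z'^2$ is at most $p(a\rho^2-\mu/2)=0$. So $\E L^+\le(1-q)L+qa\delta^2/2$. As $L(0)\le V(0)+a\delta^2/2$, we get $\E L(T)\le(1-q)^TV(0)+a\delta^2/2$.

It remains to compare $V$ with $L$. We have $\Psi\le S+\delta X$ and $X\le a(\|\rr\|+\|\e\|+\delta)$. By Lemma~\ref{l:gap} and Young's inequality, $V\le S+2\delta X\le L+6a\delta^2$. The claim follows because $\frac{13}2a=13q^2\tau^2/\mu$. \qed

\section{Proof of Proposition~\ref{p:upper}}\label{D}
Consider one interval, which starts with all nodes in agreement. Let $G^2=\sum_{t=1}^\tau\sum_i\pi_i\|\g_i(t)\|^2$. Each gradient enters the final model with a coefficient of size at most $\eta\tau$. So $X\le\eta\tau^{3/2}G$ just before the aggregation. Lemmas~\ref{l:step} and~\ref{l:gap}, with $(1-q)^\tau\ge\frac12$, give
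\[
V(\tau)\le(1-q)^\tau V(0)-\frac\eta8G^2+\eta\delta\tau^{3/2}G\le(1-q)^\tau V(0)+2\eta\delta^2\tau^3 .
\]
Iterating and using $1-(1-q)^\tau\ge q\tau/2$ proves the first bound.

For the second bound, let $S=\sum_i\pi_i\Phi_F(\w_i,\z_i)$. By convexity, $V\le S$ and full aggregation does not increase $S$. Apply Lemma~\ref{l:step} with $f=F$ and $\|\e_i\|\le\delta_i$. Since $\delta_i\|\z_i'-\w^*\|\le\frac12\Phi_F(\w_i',\z_i')+\delta_i^2/\mu$, we obtain
\[
S'-\frac{2\delta^2}\mu\le\frac{1-q}{1-q/2}\Big(S-\frac{2\delta^2}\mu\Big).
\]
The factor is at most $1-q/2$, and the bound follows. \qed

\section{Proof of Proposition~\ref{p:lower}}\label{E}
We use the following interpolation theorem, proved for finite families in \cite{taylor} and for arbitrary families in Hilbert space in \cite{azagra}.

\begin{lemma}\label{l:interp}
Let points $U_j$, vectors $G_j$ and numbers $f_j$ satisfy, for all $j$ and $k$,
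\begin{equation}\label{interp}
f_j-f_k-\ip{G_k}{U_j-U_k}-\frac1b\|G_j-G_k\|^2\ge0 .
\end{equation}
Then there is a convex, $(b/2)$-smooth function $H$ with $H(U_j)=f_j$ and $\nabla H(U_j)=G_j$ for all $j$.
\end{lemma}

\subsection{Normalization}
Write $h=1-\gamma$, $b=\eta\beta$ and $m=\eta\mu$. It suffices to treat step size $1$ and divergence $1$, with $b$-smooth and $m$-strongly convex losses. Indeed, replacing a loss $f$ by $\eta\delta^2f(\cdot/(\eta\delta))$ restores the parameters and multiplies the errors by $\eta\delta^2$. For a curve $x(t)$, define
\[
\Qo x(t)=x(t)+\nu\big(x(t)-x(t-1)\big),\qquad
\Do x(t)=x(t+1)-2x(t)+x(t-1)+h\big(x(t)-x(t-1)\big).
\]
The models $x(t)$ follow \eqref{local} exactly when $\nabla F_i(\Qo x(t))=-\Do x(t)$.

Let $\varepsilon$ be a sufficiently small absolute constant. The constants in $c$, $O(\cdot)$ and $\Theta(\cdot)$ below do not depend on $\varepsilon$. We assume $\Lambda\ge8/\varepsilon^2$, and let $A=8^J$ be the largest power of $8$ not exceeding $\varepsilon\Lambda$. Then
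\begin{equation}\label{small}
1/A\le\varepsilon,\qquad A/\tau\le\varepsilon\sqrt b\le2\varepsilon,\qquad Ah\tau\le\varepsilon,\qquad Am\tau^2\le\varepsilon .
\end{equation}
A model is a pair $(x,y)$ with $y\in\mathbb C$. Complex spaces carry their real inner products. The two losses will be
\[
F_\pm(x,y)=F(x,y)\mp\Re y,\qquad F=H+\frac m2\|\cdot\|^2,
\]
with $H$ from Lemma~\ref{l:interp}. They are $b$-smooth because $m\le b/2$. The nodes will follow $(x(t),\pm y(\hat t))$, where $\hat t\ge0$ is the time since the start of the current interval.

\subsection{The Separating Motion}
\textbf{We first build a motion from rest to rest that multiplies the position by $8$ under an attracting force.} Choose a smooth positive function $\rho$ on $[0,1]$ that equals $1$ on $[0,\frac16]$, equals $8$ on $[\frac56,1]$, and has $\rho''<0$ on $(\frac16,\frac13)\cup(\frac23,\frac56)$. This is possible because only positivity is required on the middle third. Choose a smooth $\psi$ that equals $0$ on $[0,\frac14]$, equals $2\pi$ on $[\frac34,1]$, and has $\psi'>0$ on $[\frac13,\frac23]$. Let $\Gamma=\rho e^{\mathrm ik\psi}$. Since $\Re(-\Gamma''/\Gamma)=k^2\psi'^2-\rho''/\rho$, we can fix an integer $k$ so that
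\begin{equation}\label{gadget}
\Re(-\Gamma''/\Gamma)\ge c\ \text{ on }[\tfrac14,\tfrac34],\qquad\Gamma>0\ \text{ and }\ \Gamma''\le0\ \text{ elsewhere}.
\end{equation}

\textbf{Next we treat the start of an interval.} Let $y^\circ$ be the real solution of $\Do y^\circ+\tau^{-2}\Qo y^\circ=1$ with $y^\circ(0)=y^\circ(-1)=0$ that has the form
\[
y^\circ(t)=\tau^2\big(1-a_+\lambda_+^t-a_-\lambda_-^t\big),\qquad t\in\mathbb R .
\]
Here $\lambda_\pm=1+z_\pm/\tau$, and $z_\pm$ are the roots of $z^2+(h\tau+(1+\nu)/\tau)z+1=0$. The initial conditions read $a_++a_-=1$ and $a_+z_+/\lambda_++a_-z_-/\lambda_-=0$. Thus $z_\pm=\pm\mathrm i+O(\varepsilon)$ and $a_\pm=\frac12+O(\varepsilon)$. It follows that $P^\circ(u)=y^\circ(\tau u)/\tau^2$ is within $O(\varepsilon)$ of $1-\cos u$ in $C^3[-1,1]$.

\textbf{We now set $y(t)=\tau^2P(t/\tau)$ for $t\ge-1$, where the smooth function $P$ has three phases.}
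\begin{enumerate}
\item For $u\le\frac14$, let $P(u)=\int_0^u\chi\,(P^\circ)'$. Here $\chi$ is a fixed smooth nonincreasing cutoff that equals $1$ for $u\le\frac16$ and $0$ for $u\ge\frac15$. Put $p_0=P(\frac14)=\Theta(1)$.
\item Then follow $J$ consecutive stages $[u_j,u_j+\ell_j]$ of lengths $\ell_j=2^{j-J}/4$, for $0\le j<J$. On stage $j$, let $P(u)=8^jp_0\Gamma((u-u_j)/\ell_j)$. The last stage ends before $u=\frac12$.
\item Afterwards $P=Ap_0$, so that $y$ rests at $Y\triangleq Ap_0\tau^2$.
\end{enumerate}
For $0\le t\le2\tau$, define the query point, the required gradient of $H$, and the work:
\[
v(t)=\Qo y(t),\qquad g(t)=1-\Do y(t)-mv(t),\qquad E(t)=\int_0^t\ip{g}{v'} .
\]
On stage $j$ we have $|P|=\Theta(A\ell_j^3)$ and $|P^{(n)}|=O(A\ell_j^{3-n})$ for $n\le3$. So $P$ and its first three derivatives are $O(A)$ everywhere. By \eqref{small},
\begin{equation}\label{sizes}
g=1-y''+O(\varepsilon),\quad|g|=O(A),\quad|g'|=O(A/\tau),\quad|v|=O(A\tau^2),\quad|v'|=O(A\tau).
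\end{equation}
For $t\le\tau/7$ we have exactly $g=(\tau^{-2}-m)v$. Since $y(0)=y(-1)=0$ and $y''=O(1)$ in the first phase, every integer $0\le r\le\tau/10$ satisfies
\begin{equation}\label{start}
|v(r)|=O(r^2),\qquad|g(r)|=O(r^2/\tau^2),\qquad|E(r)|=O(r^2).
\end{equation}
For $t\ge0.9\tau$,
\begin{equation}\label{finish}
v(t)=Y,\qquad g(t)=1+O(\varepsilon),\qquad E(t)=Y+O(\varepsilon Y).
\end{equation}
To see the last estimate, use \eqref{sizes} and $v'=y'+O(A)$. They give $E(t)=Y-\int_0^t\ip{y''}{y'}+O(\varepsilon A\tau^2+A^2\tau)$, and the integral equals $-|y'(0)|^2/2=O(1)$.

\begin{lemma}\label{l:sector}
For $s,t\in[0,2\tau]$, we have $\ip{g(t)}{v(s)}\ge4|g(t)|^2/b-O(A^2(s-t)^2)$.
\end{lemma}
\begin{proof}
Let $\ell=\ell_j$ if $t/\tau$ lies in stage $j$, and $\ell=1$ otherwise. We claim that, at time $t$,
\begin{equation}\label{sector}
\ip gv\ge c_1|g||v|,\qquad\tau^2\ell^2|g|=O(|v|),\qquad|g|=O(A\ell),
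\end{equation}
with an absolute constant $c_1>0$. For $t\le\tau/7$ this follows from $g=(\tau^{-2}-m)v$. For $u=t/\tau\in[\frac17,\frac14]$, the numbers $v/\tau^2$ and $g$ are within $O(\varepsilon)$ of the positive continuous functions $\int_0^u\chi\sin$ and $1-\chi\cos u-\chi'\sin u$. In the third phase, $v=Y$ and $g=1+O(\varepsilon)$.

On stage $j$ we have $v=\tau^2P\,(1+O(\varepsilon))$, since $\tau\ell_j\ge c/\varepsilon$. On the middle half of the stage, \eqref{gadget} gives $\ip{-P''}{P}\ge c|P''||P|$ and $|P''|\ge cA\ell_j\ge cA^{2/3}$. So $-P''$ dominates the other terms of $g$. On the rest of the stage, $P>0$ and $g=1+|P''|+O(\varepsilon)$. This proves the first part of \eqref{sector}. The other two follow from the sizes of $P$ and $P''$.

Put $n=|s-t|$, and let $c_2$ be a small absolute constant. If $n\ge c_2\tau|g(t)|/A$, then \eqref{sizes} gives $|g(t)||v(s)-v(t)|=O(A^2n^2)$. Otherwise $n\le\tau\ell$ by \eqref{sector}. Within this distance of $t$ we have $|v'|=O(A\tau\ell^2)$. For $\ell=1$ this is \eqref{sizes}. For stage $j$, it holds because no stage beyond $j+1$ is reached and $A\ell_0^2\ge1$. Hence
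\[
|v(s)-v(t)|\le c_2\,O(\tau^2\ell^2|g(t)|)\le\frac{c_1}2|v(t)| .
\]
In both cases, $\ip{g(t)}{v(s)}\ge\frac{c_1}2|g(t)||v(t)|-O(A^2n^2)$. Finally, $\ell^{-2}\le16A^{2/3}$, so \eqref{sector} and \eqref{small} give $|g(t)|=O(\varepsilon^2b)|v(t)|$.
\end{proof}

\subsection{The Common Motion}
Let $\phi_0=\min\{2\sqrt h,1/\tau\}$, and let $\phi$ be a random frequency in $[\phi_0,2\phi_0]$. The coordinate $x$ lives in the complex $L^2$ space of the law of $\phi$. We choose this law as follows.
\begin{itemize}
\item For a general schedule, $\phi$ is uniform on $[\phi_0,2\phi_0]$.
\item For the periodic schedule, $\phi$ is a constant such that $2\pi/(\tau\phi)$ is an integer. It exists because $\tau\phi_0\le1$. The space is then $\mathbb C$, and all data below have period $2\pi/\phi$. So we need only consider time differences $n$ with $|\phi n|\le\pi$.
\end{itemize}
In both cases, with $\bar n=\min\{|n|,1/\phi_0\}$,
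\begin{equation}\label{apart}
\E_\phi(1-\cos\phi n)\ge c\,\phi_0^2\bar n^2 .
\end{equation}
Put $\alpha=1-e^{-\mathrm i\phi}$ and $x(t)=Re^{\mathrm i\phi t}/(1+\nu\alpha)$, with a radius $R>0$ chosen below. Then $\Qo x(t)=Re^{\mathrm i\phi t}$, and the required gradient of $H$ is $-\Do x-m\Qo x=\omega\,\Qo x$, where
\[
\omega=\frac{|\alpha|^2-h\alpha}{1+\nu\alpha}-m,\qquad
\Re\omega=\phi^2(1+O(\varepsilon))-m,\qquad
-\Im\omega=\frac{(h+\nu|\alpha|^2)\sin\phi}{|1+\nu\alpha|^2}.
\]
The hypothesis $m\le h$ and \eqref{small} give $m\le\phi_0^2/4$ and $h\le\phi_0$. Hence $\Re\omega$ and $|\omega|$ are $\Theta(\phi_0^2)$, and $0<-\Im\omega=O(h\phi_0)$. Also $|\omega|^2/b=O(\varepsilon^2\phi_0^2)$.

We choose $R$ so that the work done against friction in one step is
\[
W\triangleq R^2\,\E_\phi(-\phi\Im\omega)=\frac Y{4\tau}=\Theta(A\tau).
\]
Let $B=R^2\,\E_\phi\Re\omega=\Theta(R^2\phi_0^2)$. Then $W=O(hB)$, and therefore
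\begin{equation}\label{Bbig}
B\ge\frac{cA\tau}h,\qquad B\phi_0^2\ge cA\min\Big\{\tau,\frac1{h\tau}\Big\}\ge\frac{cA^2}\varepsilon,\qquad A^2\tau^2=O(\varepsilon B).
\end{equation}

\subsection{Existence of the Loss}
For every integer time $t$ and each sign, we prescribe the data
\[
U_t^\pm=\big(\Qo x(t),\pm v(\hat t)\big),\qquad G_t^\pm=\big(\omega\,\Qo x(t),\pm g(\hat t)\big),\qquad f_t=E(\hat t)-W\hat t .
\]
We add the origin, with gradient $0$ and value $-B/2$. By \eqref{sizes} and \eqref{small}, the quantities $|f_t|$, $\max|g|\cdot\max|v|$ and $|g|^2/b$ are all $O(A^2\tau^2)$. So, for a pair made of the origin and another point, in either order, the left side of \eqref{interp} is $B/2-O(\varepsilon B)\ge0$.

Now let $j$ and $k$ in \eqref{interp} be data at the times $s$ and $t$. Let $n=s-t$, and let $\sigma=\pm1$ be the product of their signs. By \eqref{apart}, the coordinate $x$ contributes
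\[
R^2\,\E_\phi\Big[\Big(\Re\omega-\frac{2|\omega|^2}b\Big)(1-\cos\phi n)\Big]+\Sigma(n)\ge cB\phi_0^2\bar n^2+\Sigma(n),
\]
where $\Sigma(n)=R^2\,\E_\phi(-\Im\omega\,\sin\phi n)$. This term satisfies
\begin{equation}\label{Sigma}
|\Sigma(n)|\le W\bar n,\qquad|\Sigma(n)-Wn|\le2W\phi_0n^2=O(An^2).
\end{equation}
By \eqref{Bbig}, it is enough to prove that
\begin{equation}\label{rest}
f_s-f_t+\Sigma(n)-\ip{g(\hat t)}{\sigma v(\hat s)-v(\hat t)}-\frac1b|\sigma g(\hat s)-g(\hat t)|^2\ge-O(A^2\bar n^2).
\end{equation}

\textbf{Case 1: $|n|\ge\tau/10$.} Then $\bar n\ge\tau/10$, and every term on the left is $O(A^2\bar n^2)$.

In the remaining cases $\bar n=|n|$, and by \eqref{Sigma} we may replace $\Sigma(n)$ by $Wn$.

\textbf{Case 2: $|n|<\tau/10$, with $s$ and $t$ in the same interval.} Here $f_s-f_t+Wn=E(\hat s)-E(\hat t)$. For $\sigma=1$, the left side of \eqref{rest} becomes
\[
\int_{\hat t}^{\hat s}\ip{g(r)-g(\hat t)}{v'(r)}\,dr-\frac1b|g(\hat s)-g(\hat t)|^2,
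\]
and both terms are $O(A^2n^2)$ by \eqref{sizes} and \eqref{small}. For $\sigma=-1$, it is at least
\[
\int_{\hat t}^{\hat s}\ip{g(r)-g(\hat t)}{v'(r)}\,dr-\frac2b|g(\hat s)-g(\hat t)|^2+2\ip{g(\hat t)}{v(\hat s)}-\frac8b|g(\hat t)|^2 .
\]
This is at least $-O(A^2n^2)$ by Lemma~\ref{l:sector}.

\textbf{Case 3: $|n|<\tau/10$, with $s$ and $t$ in adjacent intervals.} The earlier time satisfies \eqref{finish}, and the later one satisfies \eqref{start} with $r\le|n|$. Let $\tau'\in[\tau,2\tau]$ be the length of the earlier interval, so that $Y/4\le W\tau'\le Y/2$. The last term on the left of \eqref{rest} is $O(1/b)=O(\varepsilon Y)$.

If $t$ is earlier, then $f_s-f_t+Wn=E(\hat s)-E(\hat t)+W\tau'$, and the inner product term contributes $Y+O(\varepsilon Y+n^2)$. The total is $W\tau'+O(\varepsilon Y+n^2)\ge-O(n^2)$.

If $s$ is earlier, then $f_s-f_t+Wn=E(\hat s)-E(\hat t)-W\tau'$, and the inner product term is $O(An^2)$. The total is $Y-W\tau'+O(\varepsilon Y+An^2)\ge-O(An^2)$.

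This proves \eqref{rest}. So Lemma~\ref{l:interp} provides $H$ once $\varepsilon$ is small enough.

\subsection{The Error on the Orbit}
Start both nodes at the model $(x(0),0)$ with the momentum $(x(-1)-x(0),0)$. By construction,
\[
\nabla F_\pm(U_t^\pm)=-\big(\Do x(t),\pm\Do y(\hat t)\big),
\]
so the nodes follow $(x(t),\pm y(\hat t))$. An aggregation keeps the $x$ components of the model and the momentum, and sets their $y$ components to zero. This matches $y(0)=y(-1)=0$, so the next interval follows the same pattern.

The averaged model is therefore $(x(t),0)$ at all times. The origin minimizes $F$, so $F^*=-B/2$. Convexity of $H$ at $U_t^+$ gives
\[
F(x(t),0)\ge f_t-\ip{g(\hat t)}{v(\hat t)}+\ip{\omega\,\Qo x(t)}{x(t)-\Qo x(t)}\ge-O(A^2\tau^2+B\phi_0)\ge-O(\varepsilon B).
\]
By \eqref{Bbig}, the error is at least $B/4\ge cA\tau/h$. Since $A\ge\varepsilon\Lambda/8$ and $\varepsilon$ is an absolute constant, undoing the normalization proves the proposition. \qed

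\end{document}
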